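\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{Identifying Best Interventions through All Cuts at Once:\\ from $\Delta^{-2}$ to $\log^2(1/\Delta)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft intervention far upstream of its target has a small effect $\Delta$, and identifying the best one by importance sampling takes order $\Delta^{-2}$ samples. Sen, Shanmugam, Dimakis and Shakkottai asked which intermediate cut of the causal graph should be used when the marginals on the cut have to be estimated. We show that using all cuts together is exponentially better than using any one. Suppose the intermediate nodes are observed and their unknown tables are random or randomly perturbed. Then, on every graph, $O(\log^2(1/\Delta))$ observations of each table row identify the better of two interventions for most networks. The size of the graph adds only a logarithm to this number, and the rate is optimal. With $K$ interventions, a number polylogarithmic in $K$ and in the inverse effect size gives simple regret at most an $\epsilon$ fraction of the largest effect. In contrast, under a positivity condition, a learner that observes only $\ell-1$ disjoint cuts has complexity of order at least $\Delta^{-2/\ell}$ on every instance. The main tool is a dimension-free inequality for the derivatives of vector-valued polynomials that is linear in the degree.
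\end{abstract}

\section{Introduction}

A causal graph lets an experimenter reuse data. If two interventions differ only in the mechanism of a \textit{source} node $V$, then samples taken under one say something about the other. Sen, Shanmugam, Dimakis and Shakkottai~\cite{sen} used this \textit{information leakage} to find the soft intervention that maximizes the mean of a downstream \textit{target} $Y$. Their algorithm improves the dependence of the classical bound~\cite{abm} on the number of arms. It retains the factor $\Delta^{-2}$, where $\Delta$ is the gap between the two best arms.

That factor can be the larger obstacle. In online advertising, a change to a scoring rule reaches revenue through ad placement, prices and clicks~\cite{bottou}, and each stage weakens the signal. In a network with uniformly random tables, the gap is exponentially small in the distance from $V$ to $Y$ (Proposition~\ref{prop:small}).

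The paper~\cite{sen} ends by asking how the graph between $V$ and $Y$ should be exploited. Importance weights can be formed on any cut that separates the two. Cuts near $Y$ have smaller divergences, but their marginals must be estimated. Which cut is best? We study this question and the one behind it: \textit{how far below $\Delta^{-2}$ can knowledge of the graph alone bring the sample complexity?}

\subsection{Main Contributions}

{\noindent\bf (Polylogarithmic Dependence on the Gap)} We analyze the rule that fits every unknown mechanism by its empirical frequencies and picks the best arm in the fitted network. For two arms and all but a $\delta$ fraction of networks, its error probability decays exponentially on the time scale $\delta^{-2}\log^2(1/\Delta)$, for fixed prior concentration and coverage (Theorem~\ref{thm:main}). So $T$ samples determine each table to accuracy only $T^{-1/2}$, yet they determine the sign and relative size of effects as small as $e^{-c\sqrt T}$. This holds although an effect is a signed sum with heavy cancellation, and although $T$ may be far smaller than the number of nodes. All samples may come from one cheap arm.

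{\noindent\bf (A Matching Lower Bound)} Averaged over the network, the probability of missing a gap of size at least $\gamma$ is $O(\log(1/\gamma)/\sqrt T)$. No adaptive algorithm improves this rate, even on a chain (Theorem~\ref{thm:tight}).

{\noindent\bf (The Value of a Cut)} With $\ell-1$ disjoint observed cuts, the error exponent is $O(\Delta^{2/\ell})$ on every instance whose observed tables are bounded away from zero (Theorem~\ref{thm:cuts}). This power is attained. Thus the best single cut can at most turn $\Delta^{-2}$ into $\Delta^{-1}$.

{\noindent\bf (An Inequality for Polynomials)} At a random point of a product of spheres of bounded dimension, the $j$-th derivatives of a family of degree $d$ polynomials are at most $(Cd/\delta)^j$ times the largest value in the family, for all $j$, with probability $1-\delta$ (Lemma~\ref{lem:all}). Neither the number of spheres nor the size of the family enters.

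\begin{remark}
Our upper bounds use two things that \cite{sen} does not. The intermediate nodes are observed, and a small set of networks is excluded. Theorem~\ref{thm:cuts} shows that the first is needed, and Theorem~\ref{thm:tight} shows that the second is needed.
\end{remark}

\subsection{Related Work}

Causal bandits were introduced in~\cite{llr}. The guarantees for general graphs in~\cite{llr,sen,yabe,xiong} are either additive regret bounds of order $T^{-1/2}$ or sample bounds with inverse squared gaps. For a single observed cut, asymptotically instance-optimal algorithms are available when its marginals are known~\cite{shah} and, very recently, when they are unknown~\cite{abouei}. The latter is the closest work on the question of~\cite{sen}, and it concerns the case $\ell=2$ of our hierarchy. In the worst case, a cut with unknown marginals does not improve regret~\cite{liu}.

It is known that mediators can reduce the variance of an effect estimate, even by an unbounded factor~\cite{gupta,rotnitzky}. The estimator we use is the standard plug-in. For Markov decision processes it is marginalized importance sampling~\cite{xie,yin}, and we borrow from those papers the device of replacing rarely visited rows by their true values in the analysis. We know of no earlier guarantee that is subpolynomial in $1/\Delta$ on general graphs with unknown mechanisms.

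Our viewpoint is that of smoothed analysis~\cite{spielman}. General bounds on the distance to an algebraic set of ill-posed inputs~\cite{bcl} grow with the number of parameters, which ours do not. The rotation argument in Lemma~\ref{lem:first} is due to Kane~\cite{kane1,kane2}. Slow growth of derivatives, and its use in proving local concentration, appear in~\cite{km,ostk}. For scalar polynomials of Gaussians, \cite{km} bounds the ratios of consecutive derivatives by $O(d^3/\delta)$. We compare each derivative with the function itself, and obtain the linear dependence on $d$ that a sharp rate requires.

\section{Problem Setting}

We are given a directed acyclic graph $\mathcal G$ whose nodes are finite-valued variables, with a target node $Y\in[0,1]$. A set $U$ of $N\ge1$ nodes, each with at least two states, have \textit{unknown} mechanisms. The mechanism of $v\in U$ is a \textit{table} $\theta_v$. It has one \textit{row} $\theta_v(\cdot|u)$ for each configuration $u$ of the parents $pa(v)$. There are $R$ rows in total.

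{\noindent\bf Bandit Setting:} There are $K\ge2$ arms. Arm $k$ specifies a known mechanism $\mathrm P_{k,v}$ for every $v\notin U$ and leaves $\theta$ unchanged. The nodes whose mechanisms depend on $k$ are the sources. The mean reward is
\begin{equation}\label{eq:mu}
\mu_k(\theta)=\sum_z z_Y\prod_{v\in U}\theta_v(z_v|z_{pa(v)})\prod_{v\notin U}\mathrm P_{k,v}(z_v|z_{pa(v)}),
\end{equation}
where $z$ ranges over assignments to all nodes. Let $k^*$ be a best arm. The \textit{gap} and the \textit{spread} are
\[
\Delta=\min_{k\ne k^*}(\mu_{k^*}-\mu_k),\qquad \Gamma=\max_{k,l}(\mu_k-\mu_l).
\]
They coincide when $K=2$.

{\noindent\bf Samples and Costs:} A sample reveals the nodes in $U$ and their parents. Our algorithm draws $T$ independent samples, a fixed fraction $\nu_k$ of them under arm $k$. Any allocation $\nu$ may be used, so any cost budget of the kind in~\cite{sen} can be respected. The \textit{coverage} of the allocation is
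\[
\rho=\min_{v\in U,\,u}\ \sum_k\nu_k\,\PP_k(pa(v)=u).
\]
Each row is observed at least $\rho T$ times in expectation. If in-degrees are at most $d_{\rm in}$ and all conditional probabilities under the sampled arms are at least $\kappa$, then $\rho\ge\kappa^{d_{\rm in}}$. Our proofs do not require the sampled arms to be among the arms compared.

{\noindent\bf Typical Networks:} We measure sets of networks by a prior $\Pi$ under which the rows are independent. Each row is Dirichlet, with its own parameters in $\{\frac12,1,\frac32,\dots\}$ whose sum is at most $A$. This includes the uniform prior, the Jeffreys prior, and their posteriors given past data. For large $A$ it also describes an adversarially chosen network perturbed by noise of size about $A^{-1/2}$. The algorithm does not know $\Pi$. Appendix~\ref{sec:var} treats other perturbations.

{\noindent\bf Objectives:} The algorithm outputs an arm $\hat k$. We study the error probability $e(T)=\PP(\hat k\ne k^*)$ on a fixed network, and the simple regret $\mu_{k^*}-\mu_{\hat k}$ as a fraction of $\Gamma$. Below, $C$ and $c$ are positive universal constants that may change from line to line.

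\section{Our Main Results}

\subsection{Definitions}\label{sec:def}

{\noindent\bf Rows as Points on Spheres:} Consider a row with parameters $\alpha_1,\dots,\alpha_q$, and put $m=2\sum_i\alpha_i\in[2,2A]$. Split the coordinates of $x\in S^{m-1}$ into blocks of sizes $2\alpha_1,\dots,2\alpha_q$. If $x$ is uniform, the sums of squares over the blocks have the Dirichlet law of the row. Taking one sphere per row, we regard functions of $\theta$ as functions of a uniform point $x$ in a product of spheres.

For coordinates $a<b$ of the same sphere, let $\Omega_{ab}=x_a\partial_b-x_b\partial_a$. These operators do not raise the degree of a polynomial. Write $DF$ for the list of all $\Omega_{ab}F$, and $D_vF$ for the sublist that belongs to the rows of node $v$. Powers denote iteration, and $|\cdot|$ is the Euclidean norm of a list. For a scalar function on one sphere,
\begin{equation}\label{eq:lagrange}
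|DF|^2=|\nabla F|^2-\langle x,\nabla F\rangle^2
\end{equation}
is the squared length of the tangential gradient.

\begin{definition}[Sensitivity]
Label $U=\{1,\dots,N\}$ in topological order. For $s>0$, let
\[
W_s(F)=\sum_{j\in\{0,1,2\}^N}s^{j_1+\dots+j_N}\,\big|D_1^{j_1}\cdots D_N^{j_N}F(x)\big|^2 .
\]
\end{definition}

The term $j=0$ is $F^2$, and $\sqrt{W_s}$ is a seminorm in $F$. Comparing terms gives
\begin{equation}\label{eq:scale}
W_{s}(F)-F^2\le (s/s')\,W_{s'}(F)\qquad\text{for } s\le s'.
\end{equation}
An orthogonal change of coordinates on a sphere acts orthogonally on the list $(\Omega_{ab})$. Hence $W_s(F)$ depends only on $\theta$ whenever $F$ does.

\begin{definition}[Hardness]
For a network with $\Gamma>0$, let
\[
H(\theta)=\min\big\{h\ge16A:\ W_{1/h}(\mu_k-\mu_l)\le16\,\Gamma^2\ \text{ for all }k,l\big\}.
\]
\end{definition}

Informally, $H$ is the number of observations per row at which the estimation error becomes comparable to the spread.

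\subsection{Algorithm}

\begin{algorithm}[h]
\caption{All-cuts estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $T$ samples with allocation $\nu$.
\STATE For each row $(v,u)$, let $\hat\theta_v(\cdot|u)$ be the empirical law of $v$ among the samples with $pa(v)=u$. Use any law if there are none.
\STATE Compute $\hat\mu_k=\mu_k(\hat\theta)$ from (\ref{eq:mu}) and \textbf{return} an arm $\hat k$ that maximizes it.
\end{algorithmic}
\end{algorithm}

If $Y\in U$ and every row has been visited, then
\[
\hat\mu_k=\frac1T\sum_{t=1}^TY(t)\,\frac{\hat{\mathrm P}_k(pa(Y)(t))}{\mathrm P_{\rm emp}(pa(Y)(t))}.
\]
This is importance sampling at the last cut. The denominator is the empirical law of that cut. The numerator is obtained by passing the intervention forward through the fitted mechanisms, and so through every earlier cut. There is no clipping level to tune.

\subsection{Theoretical Guarantees}

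All proofs are in Appendix~\ref{sec:proofs}. For $\gamma\in(0,1]$, put
\[
L=\min\{N,\ \log(K/\gamma)\}.
\]

\begin{theorem}\label{thm:main}
The following hold for every graph and every family of arms.
\begin{enumerate}
\item For all $h>0$,\quad $\Pi(\Gamma\ge\gamma,\ H>h)\le CL\sqrt{A/h}$.
\item For every network with $\Gamma>0$, every allocation, every $T$ and every $\epsilon\in(0,1]$,
\[
\PP\Big(\max_{k,l}\big|(\hat\mu_k-\hat\mu_l)-(\mu_k-\mu_l)\big|\ge\epsilon\Gamma\Big)\le 2K^2\exp\Big(-\frac{\epsilon^2\rho T}{240\,H}\Big)+Re^{-\rho T/8}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $\delta\in(0,1)$. Each statement below holds for Algorithm~\ref{alg} outside a set of networks of prior probability at most $\delta$.
\begin{enumerate}
\item If $\Gamma\ge\gamma$ and $\epsilon,\delta'\in(0,1)$, then $\mu_{k^*}-\mu_{\hat k}<\epsilon\Gamma$ with probability at least $1-\delta'$ as soon as
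\[
T\ge\frac C\rho\Big(\frac{AL^2}{\delta^2\epsilon^2}\log\frac K{\delta'}+\log\frac{2R}{\delta'}\Big).
\]
\item If $\Delta\ge\gamma$, then for all $T$,
\[
e(T)\le 8K\exp\Big(-\frac{\delta^2\rho T}{CAK^4L^2}\Big)+KRe^{-\rho T/8}.
\]
\end{enumerate}
\end{corollary}

{\noindent\bf Comparison with the result in \cite{sen}:} The hardness parameter in the error exponent of~\cite{sen} is at least $\Delta^{-2}$, however small the divergences between the arms are. In Corollary~\ref{cor} the gap enters through $\log^2(1/\Delta)$, and the divergences are replaced by the coverage of individual rows. Since $L\le N$, the corollary also gives bounds with no dependence on the gap.

The next theorem shows that the square of the logarithm is the right order. Its probabilities are over both $\theta\sim\Pi$ and the samples.

\begin{theorem}\label{thm:tight}
Let $K=2$.
\begin{enumerate}
\item On every graph and for every $\rho_0>0$, Algorithm~\ref{alg} satisfies
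\[
\PP(\hat k\ne k^*,\ \Delta\ge\gamma,\ \rho\ge\rho_0)\le C\log(2/\gamma)\sqrt{\frac{A}{\rho_0T}}+Re^{-\rho_0T/8}.
\]
\item For every $\gamma\le c$ there is a binary chain with the uniform prior, with $R\le2\log(1/\gamma)$ and $\rho\ge1/4$ always, on which every adaptive algorithm with $T\le1/\gamma$ samples satisfies
\[
\PP(\hat k\ne k^*,\ \Delta\ge\gamma)\ge c\,\min\Big\{1,\frac{\log(1/\gamma)}{\sqrt T}\Big\}.
\]
\end{enumerate}
\end{theorem}

We now turn to learners that see only part of the graph. Take two arms, one source $V$ and $Y\in\{0,1\}$, with all other mechanisms unknown. The learner observes a set $O$ that contains $V$ and $Y$. The other nodes are hidden, and their finite alphabets are unknown. A \textit{cut} is a set of nodes other than $V,Y$ that meets every directed path from $V$ to $Y$. An algorithm is \textit{consistent} if $e(T)\to0$ on every such network on $\mathcal G$ with a unique best arm.

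\begin{theorem}\label{thm:cuts}
Let $\ell-1$ be the largest number of pairwise disjoint cuts contained in $O$. Consider any network with $\Delta>0$ in which the tables of the nodes of $O\setminus\{V\}$ have entries at least $\kappa$. Let $\tau$ be the total variation distance between the two marginal laws of $V$, and suppose $3\Delta\le\tau\kappa^\ell$. Then every consistent adaptive algorithm satisfies, on this network,
\[
\limsup_{T\to\infty}\frac1T\log\frac1{e(T)}\le\frac{2\ell}{\kappa}\Big(\frac{3\Delta}{\tau}\Big)^{2/\ell}.
\]
\end{theorem}

{\noindent\bf Comparison with the use of one cut:} The observation model of~\cite{sen} has $\ell=1$, where the exponent is $O(\Delta^2)$. One cut with estimated marginals gives $\ell=2$ and exponent $O(\Delta)$, wherever the cut is placed and however the data are used. Appendix~\ref{sec:interp} shows that cuts which divide the attenuation evenly attain the power $2/\ell$.

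\section{Discussion and Future Work}

A gap can be small because of a near coincidence between parameters, or because the structure of the network attenuates it. Our results separate these cases. Coincidences are hard but rare. Attenuation costs only a squared logarithm, provided the mechanisms are estimated separately. Our results are theoretical, and we have not optimized the constants. Several questions remain.

{\bf Computation:} Step 3 of Algorithm~\ref{alg} is exact inference in a Bayesian network. It is efficient for bounded treewidth, but we make no claim about running time in general.

{\bf Rarely visited rows:} Our bounds use the least covered row. Under the uniform prior this coverage can decay polynomially in $N$. A bound in terms of average coverage would be stronger.

{\bf Exact identification with many arms:} The factor $K^4$ in Corollary~\ref{cor} comes from a union bound. A factor $K^2$ is necessary up to logarithms (Appendix~\ref{sec:interp}), and we do not know the right power.

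{\bf Certificates:} Like~\cite{sen}, we work with a fixed budget. We do not know whether a stopping rule that is valid on all networks can be equally fast on typical ones.

\appendix

\section{Variations of the Problem Setting}\label{sec:var}

A polylogarithmic bound holds well beyond Dirichlet rows, with a larger power of the logarithm.

\begin{theorem}\label{thm:general}
Let the tables be independent, with $\theta_v=\Psi_v(x_v)$. Here $x_v$ is uniform on a product of spheres of positive dimension with at most $M$ coordinates in total, and $\Psi_v$ is a polynomial map of degree at most $M$. Suppose all entries of $\theta_v$ are always at least $\kappa>0$, and $\Var\langle w,\theta_v\rangle\ge\sigma^2|w|^2$ for every array $w$ with zero row sums.

Then there are constants $J,C'$ depending only on $M$ and $\kappa$, and a hardness $H=H(x)$, such that $\Pi(\Gamma\ge\gamma,H>h)\le C'L/\sqrt h$ for all $h>0$. Part 2 of Theorem~\ref{thm:main} holds with its first exponent replaced by $-\sigma^2\rho T(\epsilon^2/H)^J/C'$.
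\end{theorem}

{\bf Bounded perturbations:} Start from any network with bounded in-degree, bounded alphabets and all conditional probabilities bounded below. Mix each unknown row, with a fixed small weight, with an independent uniformly random row. Then $M,\kappa,\sigma$ and $\rho$ are controlled by constants. For fixed accuracy and confidence, $\mathrm{polylog}(K/\gamma)+O(\log N)$ samples suffice in total.

{\bf Hidden variables:} A node $v$ may stand for a bounded group of observed variables, generated from its parents through a bounded hidden subnetwork of its own. If the internal tables are random as above, the resulting table is a polynomial in them. Theorem~\ref{thm:general} then applies whenever its variance condition holds.

\section{Interpretation of our Theoretical Results}\label{sec:interp}

{\bf Small gaps are typical.} The next statement applies in particular to the uniform prior.

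\begin{proposition}\label{prop:small}
Suppose that within each table all rows have the same prior mean. If every directed path from a source to $Y$ contains at least $\ell$ unknown nodes, then $\EE_\Pi(\mu_k-\mu_l)^2\le2^{-\ell}$ for all $k,l$.
\end{proposition}

So a bound of order $\Delta^{-2}$ is exponential in the depth. In contrast, under the uniform prior with at most $q$ states per node, all entries exceed $\delta/(q^2R)$ with probability $1-\delta$. If the known mechanisms under the sampled arms obey the same bound, then $\rho\ge(\delta/(q^2R))^{d_{\rm in}}$. For fixed $q$ and $d_{\rm in}$, Corollary~\ref{cor} then identifies the best arm from $\mathrm{poly}(N,K,1/\delta)$ samples, however small the positive gap is.

{\bf Where to place cuts.} Suppose the observed nodes form a binary Markov chain $V=Z_0,Z_1,\dots,Z_\ell=Y$. Put $\eta_i=\PP(Z_i=1|Z_{i-1}=1)-\PP(Z_i=1|Z_{i-1}=0)$, so that $\Delta=\tau\prod_i|\eta_i|$. Algorithm~\ref{alg}, run on this chain, is correct if it gets the sign of every $\eta_i$ right. The bounds of Hoeffding and Chernoff give
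\[
e(T)\le\ell\exp\big(-\tfrac12\rho T\min_i\eta_i^2\big)+2\ell e^{-\rho T/8}.
\]
When the $|\eta_i|$ are equal, $\min_i\eta_i^2=(\Delta/\tau)^{2/\ell}$, which matches the power in Theorem~\ref{thm:cuts}. In particular, a cut at which half of the logarithmic attenuation has occurred is optimal among single cuts, up to factors depending on $\rho$ and $\kappa$.

{\bf Dependence on $K$.} Take one unknown root $X\sim\mathrm{Ber}(\theta)$ with $\theta$ uniform. Let arm $k$ set $V=k/K$, and let $Y=(1+2VX-V^2)/2$. Then $\mu_k=(1+\theta^2-(\theta-k/K)^2)/2$, the coverage is $1$, and the gap is typically of order $K^{-2}$. Finding the best arm locates $\theta$ within $1/K$, which takes order $K^2$ samples. So exact identification cannot share the polylogarithmic dependence on $K$ of our regret bound.

\section{Proofs}\label{sec:proofs}

The upper bound has three parts. A polynomial of degree $d$ has derivatives comparable to its value at most points (Sections~\ref{sec:one} and~\ref{sec:many}). Every causal effect is exponentially close to a polynomial of low degree (Section~\ref{sec:low}). The derivatives control the moments of the estimation error (Section~\ref{sec:mom}).

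\subsection{Polynomials in One Variable}\label{sec:one}

The scalar case of the first lemma is classical~\cite{loomis}. For general norms we use two standard facts.

\textit{Riesz representation} \cite[Chapters 3--4]{hk}. Let $u\not\equiv-\infty$ be subharmonic on $\mathbb C$ with $u(z)\le d\log^+|z|+O(1)$. Then there is a positive measure $\omega$ of mass at most $d$ such that $u(z)-u(x)=\int\log\big|\frac{z-\zeta}{x-\zeta}\big|\,d\omega(\zeta)$ whenever $u(x)$ is finite.

\textit{Kolmogorov's inequality} \cite[Chapter II]{stein}. The Hilbert transform of $g\in L^1(\mathbb R)$ exceeds $t$ in absolute value on a set of measure at most $C\|g\|_1/t$.

\begin{lemma}\label{lem:one}
Let $P$ be a nonzero polynomial of degree at most $d$ with values in a finite-dimensional complex normed space. For $\lambda>0$, the set $\{x\in\mathbb R:\|P'(x)\|\ge\lambda\|P(x)\|\}$ has measure at most $Cd/\lambda$.
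\end{lemma}

\begin{proof}
The function $u=\log\|P\|$ is subharmonic. Let $\omega$ be its measure and fix $h>0$. Put $\tilde\zeta=\zeta+ih$ if $\operatorname{Im}\zeta\ge0$, and $\tilde\zeta=\zeta-ih$ otherwise. For real $x$ we have $|x-\tilde\zeta|\ge\max\{h,|x-\zeta|\}$. Let $f(x)=\int(x-\tilde\zeta)^{-1}d\omega(\zeta)$. Call $x$ \textit{good} if $P(x)\neq0$ and
\[
\omega\{\zeta:|\zeta-x|<r\}\le r/h\ \text{ for all }r>0,\qquad |f(x)|\le1/h .
\]
By the Vitali covering lemma, the first displayed condition fails on a set of measure at most $Cdh$. For the second, split $\omega$ between the two half-planes. The imaginary part of each resulting piece of $f$ is, up to sign, $\pi$ times a mixture of Poisson kernels, so its $L^1$ norm is at most $\pi d$. The real part is, up to sign, the Hilbert transform of the imaginary part. By the inequalities of Markov and Kolmogorov, the second condition also fails on a set of measure at most $Cdh$.

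Let $x$ be good and $|z-x|\le h$. With $w=(z-x)/(x-\zeta)$ we have $u(z)-u(x)=\int\log|1+w|\,d\omega$. For nonincreasing $\phi\ge0$, the first condition gives $\int\phi(|\zeta-x|)\,d\omega\le h^{-1}\int_0^\infty\phi$. Hence the region $|\zeta-x|<h$ contributes at most $h^{-1}\int_0^h\log(1+h/r)\,dr=2\log2$. On its complement $E$, the same inequality gives
\[
\int_E\frac{h^2}{|x-\zeta|^2}\,d\omega\le2 .
\]
Since $|(x-\zeta)^{-1}-(x-\tilde\zeta)^{-1}|\le h/|x-\zeta|^2$, it follows that
\[
h\Big|\int_E\frac{d\omega}{x-\zeta}\Big|\le h|f(x)|+\omega(E^c)+2\le4 .
\]
Now $\log|1+w|\le\operatorname{Re}w+|w|^2/2$, so $E$ contributes at most $4+1$. Therefore $\|P(z)\|\le e^7\|P(x)\|$ on the disc $|z-x|\le h$. Cauchy's estimate gives $\|P'(x)\|\le e^7\|P(x)\|/h$. Take $h=2e^7/\lambda$.
\end{proof}

The same bound holds on a period for a nonzero trigonometric polynomial $g$ of degree at most $d$, where $d\ge1$. Indeed, for $|t|\le\pi/2$ put $x=\tan(t/2)$. Then $P(x)=(1+x^2)^dg(t)$ is a polynomial of degree at most $2d$, and
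\[
\frac{\|g'(t)\|}{\|g(t)\|}\le\frac{\|P'(x)\|}{\|P(x)\|}+d,\qquad \frac{dt}{dx}\le2 .
\]
This proves the bound on half a period when $\lambda\ge2d$, and a shift handles the other half. For $\lambda<2d$ the bound is trivial.

\subsection{Derivatives at a Random Point}\label{sec:many}

In this subsection, $x$ is uniform on a finite product of spheres $S^{m_r-1}$ with $2\le m_r\le m$. We let $F=(F_i)$ be a finite family of polynomials of total degree at most $d$, where $d\ge1$, each with values in some Euclidean space. We write $\|D^jF\|=\max_i|D^jF_i(x)|$ for $j\ge0$.

\begin{lemma}\label{lem:first}
For $\lambda>0$,\quad $\PP(\|DF\|\ge\lambda\|F\|>0)\le Cd\sqrt m/\lambda$.
\end{lemma}

\begin{proof}
Independently on each sphere, draw a uniform unit vector orthogonal to that sphere's component of $x$. Let $y$ be the collection of these vectors, and put $x(t)=x\cos t+y\sin t$. For every $t$, the pair $(x(t),x'(t))$ has the law of $(x,y)$. Also, $F(x(t))$ is a trigonometric polynomial of degree at most $d$. Apply the trigonometric form of Lemma~\ref{lem:one}, with the maximum of the Euclidean norms as the norm, and average over $t$. This gives, for all $\lambda'>0$,
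\begin{equation}\label{eq:dir}
\PP\big(\max_i|\partial_yF_i(x)|\ge\lambda'\|F\|>0\big)\le Cd/\lambda' .
\end{equation}

Now condition on $x$, choose $i$ with $|DF_i|=\|DF\|$, and put $Z=|\partial_yF_i(x)|$. By (\ref{eq:lagrange}), $\EE_yZ^2\ge\|DF\|^2/m$. A linear function of a uniform unit vector has kurtosis at most $3$, and so does a sum of independent such variables. This applies to each coordinate of $\partial_yF_i$, so Cauchy--Schwarz gives $\EE_yZ^4\le3(\EE_yZ^2)^2$. By the Paley--Zygmund inequality, $Z\ge\|DF\|/\sqrt{2m}$ with conditional probability at least $1/12$. Apply (\ref{eq:dir}) with $\lambda'=\lambda/\sqrt{2m}$.
\end{proof}

Because Lemma~\ref{lem:first} holds for families, one application controls all orders, with no union bound.

\begin{lemma}\label{lem:all}
For $\lambda>0$,\quad $\PP\big(\|D^jF\|>\lambda^j\|F\|\text{ for some }j\ge1\big)\le Cd\sqrt m/\lambda$.
\end{lemma}

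\begin{proof}
Fix $J$, and let $G$ be the family of all $\lambda^{-j}D^jF_i$ with $0\le j\le J$. Its members have degree at most $d$. Suppose $\|D^jF\|>\lambda^j\|F\|$ for some $j\le J$. Then $\|G\|$ is positive and is attained at some $(i,j)$ with $j\ge1$. For this pair,
\[
\|DG\|\ge\big|D(\lambda^{-(j-1)}D^{j-1}F_i)\big|=\lambda\|G\| .
\]
Apply Lemma~\ref{lem:first} to $G$ and let $J\to\infty$.
\end{proof}

\subsection{Effects Have Nearly Low Degree}\label{sec:low}

Let $F=\mu_k-\mu_l$. By (\ref{eq:mu}), $F$ is affine in each table, and $|F|\le1$ for all valid tables. Expanding about the prior mean gives $F=\sum_{S\subseteq U}F_S$, where $F_S$ is multilinear in the centered tables $\theta_v-\EE\theta_v$, $v\in S$. The terms are orthogonal in $L^2(\Pi)$. Put $F^{\le d}=\sum_{|S|\le d}F_S$ and $F^{>d}=F-F^{\le d}$. Then $F^{\le d}$ has degree at most $2d$ in $x$.

\begin{lemma}\label{lem:tail}
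We have $\sum_S2^{|S|}\EE F_S^2\le1$. For $s\le1/(16A)$, we have $\EE W_s(F)\le1$ and $\EE W_s(F^{>d})\le(2/3)^d$.
\end{lemma}

\begin{proof}
Define $\theta^\flat$ by replacing each row, independently, by a point mass at a state drawn from the prior mean $\bar p$ of that row. This random row has mean $\bar p$ and covariance $\operatorname{diag}(\bar p)-\bar p\bar p^{\top}$. The covariance of the Dirichlet row is this matrix divided by $1+\sum_i\alpha_i\ge2$. Now $\EE F_S^2$ is a quadratic form whose matrix is the tensor product of the covariances of the tables in $S$. Tensor products of positive semidefinite matrices respect the semidefinite order, so
\[
\sum_S2^{|S|}\EE F_S(\theta)^2\le\sum_S\EE F_S(\theta^\flat)^2=\EE F(\theta^\flat)^2\le1 .
\]

Let $\mathcal L_v=-\sum\Omega_{ab}^2$, with the sum over the spheres of node $v$. This is the sum of their nonnegative spherical Laplacians. Each $\Omega_{ab}$ is skew-adjoint and commutes with $\mathcal L_v$. Hence, for every polynomial $G$,
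\begin{equation}\label{eq:spec}
\EE W_s(G)=\Big\langle G,\ \prod_{v\in U}(1+s\mathcal L_v+s^2\mathcal L_v^2)\,G\Big\rangle .
\end{equation}
The operator $\mathcal L_v$ annihilates functions that do not depend on node $v$. A centered entry of $\theta_v$ is a spherical harmonic of degree two on some $S^{m-1}$, with eigenvalue $2m\le4A$. So the operator in (\ref{eq:spec}) preserves the space of multilinear forms in the centered tables of $S$, and has norm at most $(1+\frac14+\frac1{16})^{|S|}\le(4/3)^{|S|}$ there. Both bounds now follow from the first claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $|S|<\ell$, and replace the tables outside $S$ by their means. These tables ignore their parents, so every path from a source to $Y$ is broken and all arms have equal rewards. Thus $\EE[F\mid\theta_v,v\in S]=0$, and so $F_S=0$. Lemma~\ref{lem:tail} gives $\EE F^2\le2^{-\ell}$.
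\end{proof}

\subsection{Moments of the Estimator}\label{sec:mom}

Here $\theta$ and its representative $x$ are fixed, and expectations are over the samples. We need an inequality of Rosenthal--Bernstein type (compare~\cite{pinelis}) in which the constant term has coefficient exactly one. This lets us apply it once per node with no loss in $N$.

\begin{lemma}\label{lem:ros}
Let $\xi_t$ be finitely many independent centered random vectors in a Euclidean space, with $|\xi_t|\le\beta$. For every vector $z$ and every $p\ge2$,
\[
\Big(\EE\Big|z+\sum_t\xi_t\Big|^p\Big)^{2/p}\le|z|^2+p^2\beta^2+ep\sum_t\EE|\xi_t|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\beta>0$. For $r\ge p\beta$, put $w(z)=(|z|^2+r^2)^{1/2}$. The second derivative of $w^p$ in direction $\xi$ is at most $p^2w^{p-2}|\xi|^2$. If $|\xi|\le\beta$, then $w\le(1+1/p)w(z)$ on the segment from $z$ to $z+\xi$. Taylor's formula and the convexity of $y\mapsto y^{p/2}$ give
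\[
\EE\,w(z+\xi_t)^p\le w(z)^p+\tfrac e2p^2w(z)^{p-2}\EE|\xi_t|^2\le\big(|z|^2+r^2+ep\,\EE|\xi_t|^2\big)^{p/2}.
\]
Thus averaging over $\xi_t$ costs at most an increase of $r^2$ by $ep\,\EE|\xi_t|^2$. Start from $r=p\beta$ and average over the $\xi_t$ one at a time.
\end{proof}

For $n>0$, let $\tilde\theta$ equal $\hat\theta$ on the rows visited at least $n$ times, and equal $\theta$ on the other rows.

\begin{lemma}\label{lem:mom}
Let $F$ be affine in each table. If $p\ge2$ and $s=p/n\le1/4$, then
\[
\big(\EE|F(\tilde\theta)-F(\theta)|^p\big)^{2/p}\le W_s(F)-F(\theta)^2 .
\]
\end{lemma}

\begin{proof}
\textit{One table.} Let $G(\vartheta)=g_0+\sum_{u,i}g_{u,i}\vartheta(i|u)$ be an affine function of the table of $v$, with values in a Euclidean space. Put $\bar g_u=\sum_i\theta_v(i|u)g_{u,i}$ and $\sigma_u^2=\sum_i\theta_v(i|u)|g_{u,i}-\bar g_u|^2$. On the sphere of row $u$, the function $G$ is a constant plus $\sum_ag_ax_a^2$, where $g_a=g_{u,i}$ for $a$ in block $i$. Hence $\Omega_{ab}G=2(g_b-g_a)x_ax_b$, and
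\begin{equation}\label{eq:var}
|D_vG|^2=4\sum_u\sigma_u^2 .
\end{equation}
By (\ref{eq:lagrange}), $|D(x_ax_b)|^2=x_a^2+x_b^2-4x_a^2x_b^2$. Therefore
\[
|D_v\Omega_{ab}G|^2+4|\Omega_{ab}G|^2=4|g_a-g_b|^2(x_a^2+x_b^2).
\]
The sum of the right side over $a<b$ in row $u$ is $4\sum_a\sum_bx_b^2|g_a-g_b|^2$. By Jensen's inequality this is at least $4\sum_a|g_a-\bar g_u|^2$. Thus
\begin{equation}\label{eq:sup}
\max_{u,i}|g_{u,i}-\bar g_u|^2\le\tfrac14|D_v^2G|^2+|D_vG|^2 .
\end{equation}

Let $\mathcal F_v$ be generated by the values, in all $T$ samples, of all nodes that precede $v$ in the topological order. Given $\mathcal F_v$, the number of visits $n_u$ to each row of $v$ is fixed, and the values of $v$ are independent draws from the corresponding rows. So $G(\tilde\theta_v)-G(\theta_v)$ is a sum of independent centered terms $(g_{u,i}-\bar g_u)/n_u$, one for each visit to a row with $n_u\ge n$. Lemma~\ref{lem:ros}, (\ref{eq:var}) and (\ref{eq:sup}) give
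\begin{align}
\big(\EE[|G(\tilde\theta_v)|^p\mid\mathcal F_v]\big)^{2/p}
&\le|G|^2+s^2\big(\tfrac14|D_v^2G|^2+|D_vG|^2\big)+\tfrac e4s|D_vG|^2\nonumber\\
&\le|G|^2+s|D_vG|^2+s^2|D_v^2G|^2.\label{eq:step}
\end{align}
The right side is evaluated at the true table, and we used $s+e/4\le1$. The coefficients of $G$ may be $\mathcal F_v$-measurable.

\textit{All tables.} Put $G_N=F-F(\theta)$. Given a function $G_v$ of the first $v$ tables, define
\[
G_{v-1}=\big(G_v,\ \sqrt s\,D_vG_v,\ sD_v^2G_v\big),
\]
with the sphere coordinates of node $v$ set to their true values. This is a function of the first $v-1$ tables and is affine in each. Since $\tilde\theta_1,\dots,\tilde\theta_{v-1}$ are $\mathcal F_v$-measurable, (\ref{eq:step}) gives
\[
\EE|G_v(\tilde\theta_1,\dots,\tilde\theta_v)|^p\le\EE|G_{v-1}(\tilde\theta_1,\dots,\tilde\theta_{v-1})|^p .
\]
Finally, $|G_0|^2=W_s(F)-F(\theta)^2$.
\end{proof}

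\subsection{Putting It Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Since $L\ge\log2$, we may assume $h\ge16A$. Put $s=1/h$ and $F_{kl}=\mu_k-\mu_l$. Fix an integer $d\ge1$, and let $P$ be the family of all $F_{kl}^{\le d}$. Apply Lemma~\ref{lem:all} to $P$ with $\lambda^2=h/2$. Outside a set of probability $Cd\sqrt{A/h}$, we have for all $k,l$
\[
W_s(F_{kl}^{\le d})\le\sum_{j\ge0}s^j|D^jF_{kl}^{\le d}|^2\le\sum_{j\ge0}2^{-j}\|P\|^2=2\|P\|^2 .
\]
Put $\eta=(\gamma/K)^2$. By Lemma~\ref{lem:tail} and Markov's inequality, outside a set of probability $(2/3)^d/\eta$ we have $W_s(F_{kl}^{>d})\le\gamma^2$ for all $k,l$. In particular $|F_{kl}^{>d}|\le\gamma$ there.

Suppose both conclusions hold and $\Gamma\ge\gamma$. Then $\|P\|\le2\Gamma$, so $\sqrt{W_s(F_{kl})}\le2\sqrt2\,\Gamma+\Gamma\le4\Gamma$. This means $H\le h$. Hence
\begin{equation}\label{eq:two}
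\Pi(\Gamma\ge\gamma,\ H>h)\le Cd\sqrt{A/h}+(2/3)^d/\eta .
\end{equation}
For $d=N$ there is no remainder and the second term can be omitted. This proves the bound with $N$ in place of $L$.

It remains to prove it with $\log(K/\gamma)$. If $\sqrt{A/h}\ge\eta$, take $d=\lceil5\log(1/\eta)\rceil$. Then $(2/3)^d\le\eta^2$, so the second term of (\ref{eq:two}) is at most $\sqrt{A/h}$.

If $\sqrt{A/h}<\eta$, we argue directly. The event $\{\Gamma\ge\gamma,H>h\}$ forces $W_s(F_{kl})-F_{kl}^2>15\gamma^2$ for some $k,l$. By (\ref{eq:scale}) and Lemma~\ref{lem:tail}, the left side has mean at most $16A/h$. So the event has probability at most $16A/(15h\eta)\le2\sqrt{A/h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Put $n=\rho T/2$, $s=\epsilon^2/(16e^2H)$ and $p=ns$. Then $p\ge\epsilon^2\rho T/(240H)$. If $p<2$ the claimed bound exceeds one, so assume $p\ge2$. Lemma~\ref{lem:mom}, (\ref{eq:scale}) and the definition of $H$ give
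\[
\big(\EE|F_{kl}(\tilde\theta)-F_{kl}(\theta)|^p\big)^{2/p}\le sH\cdot16\Gamma^2=(\epsilon\Gamma/e)^2 .
\]
By Markov's inequality, each pair deviates by $\epsilon\Gamma$ or more with probability at most $e^{-p}$. The number of visits to a row is a sum of independent indicators with mean at least $\rho T$. By Chernoff's bound, $\tilde\theta=\hat\theta$ except with probability $Re^{-\rho T/8}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:main}, outside a set of prior probability $\delta$, the condition $\Gamma\ge\gamma$ implies $H\le CAL^2/\delta^2$. Since $\hat\mu_{\hat k}\ge\hat\mu_{k^*}$, the regret is at most the estimation error for the pair $(k^*,\hat k)$. This proves the first statement.

For the second, apply the theorem to each pair of arms separately, with exceptional probability $\delta/K^2$ and $\epsilon=1$. Each of the $K-1$ pairs $(k^*,k)$ has spread at least $\gamma$. An error requires the estimation error of one of these pairs to reach its spread.
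\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 1]
Put $t_0=\rho_0T/240$. By Theorem~\ref{thm:main} with $\epsilon=1$, the probability is at most $Re^{-\rho_0T/8}$ plus
\[
8\,\EE_\Pi\big[e^{-t_0/H};\,\Delta\ge\gamma\big]=8\int_0^\infty e^{-t}\,\Pi(\Delta\ge\gamma,\ H>t_0/t)\,dt\le CL\sqrt{A/t_0}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for Typical Networks}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 2]
Let $N=\lfloor\frac1{10}\log(1/\gamma)\rfloor$, and consider the binary chain
\[
V\to X_1\to X_1'\to X_2\to X_2'\to\dots\to X_N=Y .
\]
The two arms set $V\sim\mathrm{Ber}(1/4)$ and $V\sim\mathrm{Ber}(3/4)$. Each $X_i'$ is a known node that copies $X_i$ and flips it with probability $1/4$. Each $X_i$ is unknown, and equals one with probability $\theta_{i,u}$ when its parent equals $u$. The $\theta_{i,u}$ are independent and uniform. Then $R=2N$ and $\rho\ge1/4$. With $\eta_i=\theta_{i,1}-\theta_{i,0}$, the difference between the rewards is $2^{-N}\prod_i\eta_i$.

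Give the learner $T$ independent draws from each of the $2N$ rows. From these it can simulate any adaptive experiment with $T$ samples. Let $e_1$ be the Bayes error for the sign of one $\eta_i$. The data for different $i$ are independent, so the Bayes error for the sign of the product is $\frac12(1-(1-2e_1)^N)$.

With probability at least $1/(16\sqrt T)$, both $\theta_{i,0}$ and $\theta_{i,1}$ lie in $[\frac14,\frac34]$ and $|\eta_i|\le1/(4\sqrt T)$. Given such an unordered pair, its two orderings are equally likely. The Kullback--Leibler divergence between the resulting laws of the data is at most $2T\cdot\frac{16}3\eta_i^2\le\frac23$. By Pinsker's inequality, every test errs with probability at least $1/5$. Hence $e_1\ge1/(80\sqrt T)$, and
\[
\PP(\hat k\ne k^*)\ge c\min\{1,N/\sqrt T\}.
\]

The variable $|\eta_i|$ has density $2(1-t)$ on $[0,1]$, so $\EE|\eta_i|^{-3/4}=32/5$. By Markov's inequality,
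\[
\Pi(\Delta<\gamma)\le\gamma^{3/4}\big(2^{3/4}\cdot32/5\big)^N\le\gamma^{3/4}11^N\le\sqrt\gamma .
\]
Since $T\le1/\gamma$, this is at most $\max\{\sqrt\gamma,1/N\}\cdot\min\{1,N/\sqrt T\}$. For small $\gamma$ it is less than half of the previous lower bound, and we subtract it.
\end{proof}

\subsection{The Lower Bound for Few Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Define the level of a node as the least number of nodes of $O\setminus\{V\}$ on a directed path from $V$ to it. Along a path the level rises by at most one per step, and only at observed nodes. So, for each $i$ strictly between $0$ and the level of $Y$, the observed nodes of level $i$ form a cut. Conversely, disjoint cuts meet any given path in distinct nodes. Hence $Y$ has level $\ell$. Fix a path whose observed nodes are $V=Z_0,Z_1,\dots,Z_\ell=Y$.

Let $\chi_0$ be the indicator of a set of states of $V$ that attains the distance $\tau$. For $i\ge1$, choose two states $z_i^+,z_i^-$ of $Z_i$, with $z_\ell^+=1$, and let $\chi_i$ be the indicator of $z_i^+$. Give every hidden node of the path between $Z_{i-1}$ and $Z_i$ an extra coordinate that copies the bit $\chi_{i-1}(Z_{i-1})$. This does not change the observed law, and $Z_i$ can now read this bit from its parent on the path.

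For $t\in[-\kappa,\kappa]^\ell$, modify every row of $Z_i$ in which this bit is one, by moving mass $t_i$ from $z_i^-$ to $z_i^+$. The result is a valid network on $\mathcal G$. Let $F(t)$ be the reward of the originally best arm minus that of the other arm. Then $F$ is affine in each $t_i$, and $F(0)=\Delta$.

We claim that the coefficient of $t_1\cdots t_\ell$ is $\pm\tau$. To compute it from (\ref{eq:mu}), replace the table of each $Z_i$ by
\[
\chi_{i-1}(z_{i-1})\big(\mathbf 1\{z_i=z_i^+\}-\mathbf 1\{z_i=z_i^-\}\big).
\]
The reward is $\chi_\ell(z_\ell)$, so only the terms with $z_i=z_i^+$ for all $i\ge1$ survive. Under each arm they sum to the probability that $\chi_0(V)=1$ when $Z_1,\dots,Z_\ell$ are forced to these values. Forcing descendants of $V$ does not change the law of $V$, which proves the claim.

Put $s=(3\Delta/\tau)^{1/\ell}\le\kappa$, and let $\xi$ be uniform on $\{-1,1\}^\ell$. Then
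\[
\EE[F(s\xi)+\Delta]=2\Delta,\qquad\Big|\EE\Big[(F(s\xi)+\Delta)\prod_i\xi_i\Big]\Big|=\tau s^\ell=3\Delta .
\]
So $F(s\xi)+\Delta$ cannot be nonnegative for every $\xi$. Fix $\xi$ with $F(s\xi)<-\Delta$, and let $\PP'$ refer to this alternative network, in which the other arm is best.

Each modified row has $\chi^2$-divergence at most $2s^2/\kappa$ from the original row. By the chain rule, under either arm, one sample from the alternative has Kullback--Leibler divergence at most $2\ell s^2/\kappa$ from one sample of the original. Let $E$ be the event that the algorithm outputs the originally worse arm. The chain rule over time and data processing, as in~\cite{kcg}, give
\[
2\ell s^2T/\kappa\ge\PP'(E)\log\frac1{e(T)}-\log2 .
\]
By consistency, $\PP'(E)\to1$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Other Perturbations}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
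We first show that there are $J$ and $C_M\ge1$, depending only on $M$, such that every polynomial $g$ of degree at most $M$ in $x_v$ satisfies, at every point,
\begin{equation}\label{eq:jet}
\Var(g)\le C_M\sum_{j=1}^J|D_v^jg|^2 .
\end{equation}
Suppose all $D_v^jg$ with $j\ge1$ vanish at a point. By analyticity, $g$ is then constant along the orbit of that point under every one-parameter group of rotations, and so $g$ is constant. The space of polynomials is finite-dimensional, so finitely many $j$ suffice, and equivalence of norms modulo constants gives (\ref{eq:jet}) at that point. Rotation invariance gives it at all points. Only finitely many products of spheres have at most $M$ coordinates. Summing over coordinates extends (\ref{eq:jet}) to vector-valued $g$.

Redefine $W_s$ with $j\in\{0,\dots,J\}^N$, and redefine $H$ with $4M^2/\kappa$ in place of $16A$.

\textit{Replacement for Lemma~\ref{lem:tail}.} The array $\EE\theta_v+(1+\kappa)(\theta_v-\EE\theta_v)$ is always a valid table. Evaluating $F$ at these tables gives $\sum_S(1+\kappa)^{2|S|}\EE F_S^2\le1$. The operator $\mathcal L_v$ preserves the centered polynomials of degree at most $M$ in $x_v$, and its eigenvalues there are at most $2M^2$. For $s\le\kappa/(4M^2)$ we have $\sum_{j\ge0}(2M^2s)^j\le1+\kappa$. The analogue of (\ref{eq:spec}) then gives $\EE W_s(F)\le1$ and $\EE W_s(F^{>d})\le(1+\kappa)^{-d}$. Also, $F^{\le d}$ has degree at most $Md$. The proof of part 1 in Section~\ref{sec:together} now applies with $d=\lceil2\log(1/\eta)/\log(1+\kappa)\rceil$.

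\textit{Replacement for (\ref{eq:step}).} Normalize the coefficients of $G$ so that $\sum_ig_{u,i}=0$ in each row, and put $Q=\sum_{u,i}|g_{u,i}|^2$. Then $\sum_u\sigma_u^2\le Q$ and $\max_{u,i}|g_{u,i}-\bar g_u|^2\le4Q$. For $2\le p\le n$, Lemma~\ref{lem:ros} bounds the left side of (\ref{eq:step}) by $|G|^2+7(p/n)Q$. The variance assumption and (\ref{eq:jet}) give
\[
Q\le C_M\sigma^{-2}\sum_{j=1}^J|D_v^jG|^2 .
\]
For $s\le1$, take $p=\sigma^2ns^J/(7C_M)$, which is at most $n$ because $\sigma\le1$. If $p\ge2$, the left side of (\ref{eq:step}) is then at most $\sum_{j=0}^Js^j|D_v^jG|^2$. The induction in Lemma~\ref{lem:mom} and the proof of part 2 go through with this $p$ and $s=\epsilon^2/(16e^2H)$.
\end{proof}

\end{document}
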